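\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}[1]{eq.(\ref{eq:#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf\Large Averaging Measurements with Asymmetric Errors}\\[2mm]
{\bf\Large of Unknown Shape}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\begin{center}\subsection*{Abstract}\end{center}
Averages of $n$ independent results $x^{+\sigma_+}_{-\sigma_-}$ are studied when each derives from a Gaussian measurement through its own unknown, smooth, increasing function. The non-linearity is at most $\eps$, and the true errors lie within a fixed ratio of each other. An explicit correction reduces the systematic shift of the weighted average to $O(\eps^7)$, and the order seven is optimal: for $n\to\infty$ and $\eps\to0$, the quoted numbers admit a uniformly asymptotically normal average with the usual inverse-variance error if and only if $n\eps^{14}\to0$. A weighted median of all $3n$ quoted numbers has exact confidence levels for every $n$. For any fixed $\eps>0$, with bounds on finitely many derivatives, this median is asymptotically minimax, although it gives the same weight to all experiments.
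\end{quote}

\section{Introduction}

Independent Gaussian measurements of a parameter $\mu$, with standard deviations $\sigma_i$, are best combined with weights $1/\sigma_i^2$. The result has the error
\begin{equation}\label{eq:B}
 B=\Big(\sum_{i=1}^n\sigma_i^{-2}\Big)^{-1/2}.
\end{equation}

Many published results, however, consist of a central value and two different errors. Schmelling \cite{schmelling} traced such errors to a non-linear relation between a Gaussian measurement and the parameter. He showed that the quoted errors then fluctuate together with the central value, so that the weighted average has a bias which persists for large $n$. For a quadratic relation he gave a correction which leaves a remainder of third order in the asymmetry. Barlow \cite{barlow} instead draws a parametrized log-likelihood through the three quoted points and adds the curves. The recent survey \cite{bbv} provides many three-parameter shapes and recommends comparing at least two. All these methods assume a shape which the quoted numbers cannot confirm. They leave open whether a correct average exists without such an assumption, and how precise it can be.

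Here both questions are answered for the model of \cite{schmelling}, with the quadratic replaced by an unknown smooth function which may differ between experiments. The measurements are independent, their errors are statistical, and their true precisions lie within a fixed ratio. The size of the non-linearity is called $\eps$.

After the model has been defined, a median with exact confidence levels is described (Theorem~\ref{th:median}). Next the bias correction of the weighted average is carried to a remainder $O(\eps^7)$, so that the error \eq{B} is attained when $\eps\to0$ and $n\eps^{14}\to0$ (Theorem~\ref{th:seven}). It is then proved that no procedure attains it uniformly for larger $n$, however smooth the functions are (Theorem~\ref{th:barrier}). The last part treats fixed $\eps$, finite smoothness and $n\to\infty$. There the median is minimax, so that using the quoted errors as weights gains nothing in the worst case (Theorem~\ref{th:minimax}).

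\section{Asymmetric Errors of Unknown Shape}

An experiment observes a Gaussian variable of unit variance and mean $M(\mu)$, where $M$ is increasing and maps onto the real line. Let $z$ be the deviation from the mean, with standard normal density $\varphi$ and distribution function $\Phi$. The function $g(z)=M^{-1}(M(\mu)+z)$ will be called the {\em link}. The Maximum Likelihood estimate and the points where the log-likelihood has dropped by $1/2$ form the {\em report}
\begin{equation}\label{eq:report}
 R=(x-\sigma_-,\;x,\;x+\sigma_+)=\big(g(z-1),\;g(z),\;g(z+1)\big).
\end{equation}
Only the reports are available for the average. With the operators
\[
 Dg(z)=\frac{g(z+1)-g(z-1)}{2},\qquad
 \Delta g(z)=\frac{g(z+1)-2g(z)+g(z-1)}{2},
\]
a report is equivalent to the three numbers
\[
 x=g(z),\qquad s=\frac{\sigma_++\sigma_-}{2}=Dg(z),\qquad
 a=\frac{\sigma_+-\sigma_-}{2}=\Delta g(z).
\]
One has $g(0)=\mu$. The slope $\sigma=g'(0)$ is the true error, since an experiment with known $M$ has Fisher information $\sigma^{-2}$. Thus \eq{B} is the Cram\'er--Rao bound for someone who has all the likelihood functions.

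An integer $J\ge8$ and a number $\Lambda>1$ are fixed throughout. For $0<\eps\le1$ let $\mathcal G(\eps)$ be the set of $g\in C^J(\mathbb R)$ with $g'>0$ and
\begin{equation}\label{eq:class}
 |g^{(j)}(z)|\le\eps^{j-1}g'(z)\qquad\mbox{for all $z$ and }2\le j\le J.
\end{equation}
These powers of $\eps$ arise when a fixed smooth function is probed with a resolution $\eps$. They imply
\begin{equation}\label{eq:slope}
 e^{-\eps|z|}\le g'(z)/\sigma\le e^{\eps|z|}
 \qquad\mbox{and}\qquad e^{-\eps}\le\sigma_+/\sigma_-\le e^{\eps}.
\end{equation}
A configuration $(g_1,\dots,g_n)$ is {\em admissible} if all links lie in $\mathcal G(\eps)$, have a common value $g_i(0)=\mu$, and have slopes $1\le\sigma_i\le\Lambda$. The $z_i$ are independent. The word ``uniformly'' always refers to all admissible configurations. An estimator is any function of the reports. It may be randomized and may depend on $\eps$, $J$ and $\Lambda$.

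Lower bounds will be obtained by drawing the links independently from a distribution $\pi$, a standard device for problems with one nuisance parameter per observation \cite{ns,kw}. A guarantee which holds uniformly also holds for such random configurations. Let $\pi$ be carried by links with $g(0)=0$ and with slopes in a compact part of $(1,\Lambda)$. Moving the true value from $0$ to a small $t$ replaces $g$ by $g(\cdot+u)$, which is again admissible. By \eq{slope},
\begin{equation}\label{eq:u}
 u=g^{-1}(t)=t/\sigma+O(t^2).
\end{equation}
Equivalently, $g$ is kept and $z$ is given the mean $u$. The density of $(g,z)$ is thereby multiplied by
\begin{equation}\label{eq:shift}
 e^{uz-u^2/2}=1+t\,z/\sigma+O(t^2),
\end{equation}
where the remainder is $O(t^2)$ in every $L^p$, $p<\infty$. The corresponding factor for the report is the conditional expectation $\av{\,\cdot\,|R}$ of \eq{shift}. The $L^2$ norm is written $\|\cdot\|$.

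\section{The Median of the Quoted Numbers}

The three numbers of a report cut the axis into four cells. The cell which contains $\mu$ is determined by the position of $z$ relative to $-1$, $0$ and $1$, so its distribution does not depend on the link. Counting the intervals which cover a trial value is a known route to exact meta-analysis \cite{tian}, and this section is an instance of that idea. What is new is its optimality, proved in section~\ref{sec:many}.

Let $\xi(z)$ be the conditional mean of $z$ given the cell. It equals $\pm m_1$ in the inner cells and $\pm m_2$ in the outer ones, where
\[
 m_1=\frac{\varphi(0)-\varphi(1)}{\Phi(1)-1/2}\approx0.460,\qquad
 m_2=\frac{\varphi(1)}{1-\Phi(1)}\approx1.525 .
\]
Put $\kappa=\av{\xi^2}=\av{z\xi}\approx0.8824$. The best division of a Gaussian into four cells gives $0.8825$ \cite{max}, so very little is lost by the convention of quoting $68\%$ intervals.

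Give each central value the weight $w_0=2m_1\approx0.920$ and each end point the weight $w_{\pm1}=m_2-m_1\approx1.065$, and define
\begin{equation}\label{eq:T}
 T(t)=\frac12\sum_{i=1}^n\sum_{k=-1}^{1}w_k\,\mathrm{sign}\big(g_i(z_i+k)-t\big).
\end{equation}
This is a non-increasing step function of $t$. The point $\tilde\mu$ where it changes sign is the weighted median of the $3n$ quoted numbers. If $T$ vanishes on an interval, one of its end points is chosen by a fair coin.

Almost surely no quoted number equals $\mu$, and then $T(\mu)=\sum_i\xi(z_i)$. This sum has a known symmetric distribution. One has $\tilde\mu>\mu$ if it is positive and $\tilde\mu<\mu$ if it is negative, and both cases are equally likely if it vanishes. Hence $\tilde\mu$ is median unbiased.

To find the precision, put
\begin{equation}\label{eq:Bstar}
 B_*=\frac{\sqrt{n/\kappa}}{\sum_i\sigma_i^{-1}}
\end{equation}
and $t=\mu+qB_*$ with $q$ fixed. Then $T(t)=\sum_i\xi(z_i-u_i)$ with $u_i=g_i^{-1}(t)$. Each term is bounded and has mean $-\kappa u_i+O(u_i^2)$ and variance $\kappa+O(|u_i|)$. By \eq{u}, $T(t)$ has mean $-q\sqrt{\kappa n}+O(1)$ and variance $\kappa n+O(\sqrt n)$. The probability of $\tilde\mu\le t$ lies between those of $T(t)<0$ and $T(t)\le0$. By the Berry--Esseen theorem both tend uniformly to $\Phi(q)$. This proves the first result.

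\begin{theorem}\label{th:median}
For every $n$ and all continuous, strictly increasing links, $\tilde\mu$ is median unbiased, and the interval $\{t:|T(t)|\le q\}$ covers $\mu$ with probability exactly $P(|\sum_i\xi(z_i)|\le q)$. For $n\to\infty$ the distribution of $(\tilde\mu-\mu)/B_*$ tends to $\mathcal N(0,1)$, uniformly over admissible configurations and $\eps\le1$.
\end{theorem}

For equal $\sigma_i$ the efficiency $B^2/B_*^2$ is $88\%$. For very different $\sigma_i$ it can be much smaller, which is the reason to consider weighted averages.

\section{Weighted Averages}

\subsection{Bias Correction to Seventh Order}

The ordinary weighted average solves $\sum_i(x_i-t)/s_i^2=0$. To correct it, $x/s^2$ is replaced by
\begin{equation}\label{eq:psi}
 \psi(x,s,a)=\frac{x}{s^2}+\frac1s\sum_{j=1}^5\Big(\frac as\Big)^j f_j\Big(\frac xs\Big).
\end{equation}
The $f_j$ are combinations of the monic Hermite polynomials $H_m$ for the weight $\varphi$. Specifically, $f_1$ is built from $H_0,H_2,H_4,H_6$; $f_2$ from $H_1,H_3,H_5$; $f_3$ from $H_0,H_2$; $f_4$ from $H_1$; and $f_5$ from $H_0$. It will be shown that these eleven coefficients can be chosen to give $\av{\psi(x-\mu,s,a)}=O(\eps^7)$ for all links.

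Since $\psi$ is homogeneous, one may take $\mu=0$ and $\sigma=1$. Then $g(z)=z+h(z)$ with
\begin{equation}\label{eq:taylor}
 h(z)=\sum_{j=2}^7c_j\eps^{j-1}z^j+O\big(\eps^7|z|^8e^{\eps|z|}\big),\qquad |c_j|\le1/j!\,.
\end{equation}
The function $\psi$ is a polynomial in $z+h$, $\Delta h$ and $1/(1+Dh)$. For small $\eps$ and $|z|\le\ln(1/\eps)$ one has $|Dh|\le1/2$, and Taylor's formula gives
\[
 \psi=\sum_{m=0}^6\eps^mp_m(z)+O\big(\eps^7(1+|z|)^C\big),
\]
with polynomials $p_m$ in $z$ and the $c_j$. The remaining range of $z$ has a probability smaller than any power of $\eps$, and $\av{\psi^2}$ is bounded by \eq{slope}. Thus $\av\psi=\sum_m\eps^m\av{p_m}+O(\eps^7)$.

The substitution $(z,\eps)\to(-z,-\eps)$ in the polynomial part of $g$ sends $(x,s,a)$ to $(-x,s,-a)$, and hence $\psi$ to $-\psi$. For even $m$, therefore, $p_m$ is odd in $z$ and has mean zero. For odd $m$, $\av{p_m}$ is a combination of the following monomials:
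\begin{align*}
 m=1:&\quad c_2,\\
 m=3:&\quad c_4,\;\;c_2c_3,\;\;c_2^3,\\
 m=5:&\quad c_6,\;\;c_2c_5,\;\;c_3c_4,\;\;c_2^2c_4,\;\;c_2c_3^2,\;\;c_2^3c_3,\;\;c_2^5.
\end{align*}
Setting their coefficients to zero gives eleven linear equations in eleven unknowns. There is a unique solution if the homogeneous system, obtained by omitting $x/s^2$ from \eq{psi}, has only the trivial one.

The contribution of $f_j$ to $\av\psi$ starts with degree $j$ in $h$. Its parts of degree $j$ and $j+1$ are
\begin{equation}\label{eq:two}
 \av{(\Delta h)^jf_j}\qquad\mbox{and}\qquad
 \av{(\Delta h)^j\big[(h-zDh)f_j'-(j+1)(Dh)f_j\big]}.
\end{equation}
In the homogeneous system, the equations for $c_2$, $c_4$ and $c_6$ make $f_1$ orthogonal to $1,z^2,z^4$, so that $f_1=\lambda H_6$. The equation for $c_2c_3$ then gives $\av{zf_2}=0$. As shown in the appendix, those for $c_2c_5$ and $c_3c_4$ become
\begin{equation}\label{eq:pair1}
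 -14\cdot6!\,\lambda+20\av{z^3f_2}=0,\qquad -21\cdot6!\,\lambda+36\av{z^3f_2}=0 .
\end{equation}
The determinant is non-zero, so $f_1=0$ and $f_2=\lambda'H_5$. Now $c_2^3$ gives $\av{f_3}=0$, while $c_2^2c_4$ and $c_2c_3^2$ give
\begin{equation}\label{eq:pair2}
 -15\cdot5!\,\lambda'+18\av{z^2f_3}=0,\qquad -21\cdot5!\,\lambda'+27\av{z^2f_3}=0 .
\end{equation}
Again the determinant is non-zero, so $f_2=f_3=0$. Finally $c_2^3c_3$ gives $f_4=0$ and $c_2^5$ gives $f_5=0$. The system is thus uniquely solvable. Its solution, whose numerical values are not needed in the proofs, is
\begin{equation}\label{eq:f}
\begin{aligned}
 f_1&=3+\tfrac23H_2-\tfrac{13}{180}H_4+\tfrac{37}{2520}H_6, &
 f_4&=-\tfrac{173617}{3780}H_1,\\
 f_2&=\tfrac{13}{9}H_1+\tfrac{14}{27}H_3+\tfrac{4237}{9450}H_5, &
 f_5&=\tfrac{272999}{1890},\\
 f_3&=\tfrac{1744}{315}+\tfrac{113}{9}H_2 .
\end{aligned}
\end{equation}

With $N=\sum_is_i^{-2}$ and the median $\tilde\mu$ as starting value, the corrected average is defined by
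\begin{equation}\label{eq:muhat}
 \hat\mu=\frac1N\sum_i\frac1{s_i^2}\left[x_i+s_i\sum_{j=1}^5\Big(\frac{a_i}{s_i}\Big)^jf_j\Big(\frac{x_i-\tilde\mu}{s_i}\Big)\right].
\end{equation}
If $\tilde\mu$ were equal to $\mu$, then $N(\hat\mu-\mu)$ would be $\sum_i\psi(x_i-\mu,s_i,a_i)$. Every correction term contains a factor $a_i$, which is $O(\eps)$ in every $L^p$. Its derivative with respect to $\tilde\mu$, maximized over $|\tilde\mu-\mu|\le1$, therefore has mean absolute value $O(\eps)$. Since $\tilde\mu-\mu=O_P(n^{-1/2})$, using $\tilde\mu$ changes the sum only by $O_P(\eps\sqrt n)$.

Furthermore, the variables $\psi(x_i-\mu,s_i,a_i)-z_i/\sigma_i$ are independent, with mean $O(\eps^7)$ and variance $O(\eps^2)$. Also $NB^2=1+O_P(\eps)$. Since $Z=B\sum_iz_i/\sigma_i$ is exactly standard normal, one arrives at the following.

\begin{theorem}\label{th:seven}
For $n\to\infty$ and $\eps\to0$, uniformly over admissible configurations,
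\[
 \hat\mu-\mu=BZ+O_P(\eps B+\eps^7)\qquad\mbox{and}\qquad N^{-1/2}=B\,(1+O_P(\eps)),
\]
with $Z\sim\mathcal N(0,1)$. In particular, if $n\eps^{14}\to0$, then $(\hat\mu-\mu)/B$ and $\sqrt N(\hat\mu-\mu)$ tend uniformly to $\mathcal N(0,1)$.
\end{theorem}

\subsection{The Limit of Bias Corrections}

One might expect that more terms in \eq{psi} would remove the bias to any order. In fact the seventh order cannot be removed by any method without a loss of precision. The proof constructs a change in the distribution of the links which alters the distribution of the reports only by $O(\eps^7)$, and which at that order partly imitates a shift of $\mu$.

Put $e_j(z)=\big(8\eps^{-1}\sin(\eps z/8)\big)^j$ and consider the links
\begin{equation}\label{eq:gc}
 g_c(z)=c_1z+\sum_{j=2}^8c_j\eps^{j-1}e_j(z).
\end{equation}
Let $\pi$ be the uniform density on a fixed box of vectors $c$, on which $c_1$ stays in a compact part of $(1,\Lambda)$ and $\sum_{j\ge2}8^j|c_j|\le1/2$. The $m$-th derivative of $\eps^{j-1}e_j$ is bounded by $8^j\eps^{m-1}$. Hence $g_c'\ge1/2$, the slope at zero is $c_1$, and \eq{class} holds for derivatives of every order.

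In this subsection a function of $(z,c)$ is called $O(\eps^m)$ if it and each of its derivatives have a bound $C\eps^m(1+|z|)^C$. Then $e_j=z^j+O(\eps^2)$ and
\begin{equation}\label{eq:coord}
 (x,\;s,\;a/\eps)=(c_1z,\;c_1,\;c_2)+O(\eps).
\end{equation}

For a polynomial $u=\sum_{j=1}^8\alpha_jz^j$ let $\partial[u]=\sum_j\alpha_j\eps^{1-j}\,\partial/\partial c_j$. This derivative moves the link in the direction $u+O(\eps^2)$. With
\begin{equation}\label{eq:polys}
\begin{gathered}
 u_0=z^2,\quad u_1=\frac{z^3-z}3,\quad u_2=\frac{z^4-z^2}6,\quad u_3=\frac{3z^5-5z^3+2z}{30},\\
 u_4=-\frac{u_1^2}2,\qquad u_5=\frac{3z^8-46z^6+127z^4-60z^2}{360},
\end{gathered}
\end{equation}
define
\begin{equation}\label{eq:op}
 \mathcal D=\partial[u_0]\,\partial[u_3]-\partial[u_1]\,\partial[u_2]+\partial[z]\,\partial[u_4]+c_1^{-1}\partial[u_5].
\end{equation}
The operator $\eps^7\mathcal D$ has bounded coefficients and annihilates all functions of $c_1$ alone. Fix a smooth probability density $\rho$ supported inside the box, and put $b=\eps^7(\mathcal D^*\rho)/\pi$, where $\mathcal D^*$ is the formal adjoint. Then $b$ is bounded uniformly in $\eps$, and $\av{b\,|c_1}=0$. For smooth $F(z,c)$ whose derivatives have polynomial growth,
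\begin{equation}\label{eq:bF}
 \av{bF}=\eps^7\iint\rho\,\varphi\;\mathcal DF\,dz\,dc .
\end{equation}

The first step is to show that
\begin{equation}\label{eq:S}
 S=\eps^{-7}\av{b\,|R}\quad\mbox{has moments which stay bounded as }\eps\to0.
\end{equation}
Let $F=f(x,s,a)$ with an arbitrary smooth $f$ of compact support, and put $\ell=\ln(1/\eps)$. For $|z|\le\ell+1$ the Jacobian determinant of \eq{coord} with respect to $(z,c_1,c_2)$ is $c_1+o(1)$. Inverting the Jacobian matrix gives
\[
 f_x=X_1F,\qquad f_s=X_2F,\qquad f_a=\eps^{-1}X_3F .
\]
Here the $X_k$ are first order operators in $(z,c_1,c_2)$ with coefficients $O(1)$, and $X_1=c_1^{-1}\partial/\partial z+O(\eps)$. Second derivatives follow by composition. Only derivatives with respect to $a$ produce negative powers of $\eps$.

The report is linear in $c$, so $\mathcal DF$ is a combination of first and second derivatives of $f$. The coefficients are calculated in the appendix. Up to errors $O(\eps^2)$, those of $f_{aa}$ and $f_{sa}$ vanish, that of $f_{xa}$ is a polynomial $K(z)$, and that of $f_a$ is $(K'-zK)/c_1$. The terms of order $1/\eps$ therefore form a total derivative:
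\begin{equation}\label{eq:total}
 \varphi\,\mathcal DF=\frac1{\eps c_1}\frac{\partial}{\partial z}\big(K\varphi\,X_3F\big)+\varphi\,\mathcal EF ,
\end{equation}
where $\mathcal E$ is a second order operator with coefficients $O(1)$.

Let $\chi(z)$ be a smooth cutoff with bounded derivatives, equal to $1$ for $|z|\le\ell$ and to $0$ for $|z|\ge\ell+1$. Write $\av{bF}=\av{b\chi F}+\av{b(1-\chi)F}$. In the first term insert \eq{bF} and \eq{total}, and integrate by parts until no derivative acts on $F$. The total derivative contributes only where $\chi'\ne0$. One obtains $\av{bF}=\eps^7\av{WF}$, with a function $W$ which does not depend on $f$ and satisfies
\[
 |W|\le C(1+|z|)^C\big(1+\eps^{-7}\,\mathbf 1_{|z|>\ell}\big).
\]
All moments of $W$ are bounded, because $P(|z|>\ell)$ is smaller than any power of $\eps$. Since $f$ was arbitrary, $S=\av{W|R}$, and \eq{S} follows.

The second step is to compare $S$ with the score $S_\mu=\av{z/c_1\,|R}$ for a shift of $\mu$. By \eq{coord}, $\|S_\mu-x/s^2\|=O(\eps)$. Using \eq{bF} for $F=x/s^2$ and \eq{4760} of the appendix, one finds
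\begin{equation}\label{eq:corr}
 \av{SS_\mu}=\av{S\,x/s^2}+O(\eps)=\frac{47}{60}\int\frac{\rho}{c_1^3}\,dc+O(\eps).
\end{equation}
This is bounded away from zero. Moreover $\|S\|$ is bounded and $\|S_\mu\|^2\le I$, where $I=\av{c_1^{-2}}$. Hence there are constants $\lambda>0$ and $0<\gamma<I$, depending only on $\Lambda$, such that for small $\eps$
\begin{equation}\label{eq:gain}
 \|S_\mu-\lambda S\|^2\le I-\gamma .
\end{equation}

Now suppose that $n\eps^{14}$ is bounded away from zero along a subsequence. Put $\delta=\eta/\sqrt n$, with a constant $\eta>0$ so small that $\lambda\delta\eps^{-7}|b|\le1$ along it. Two hypotheses are compared. Under the first, the true value is $0$ and the links have the density $(1+\lambda\delta\eps^{-7}b)\pi$. Under the second, the links are drawn from $\pi$ and the true value is moved to $\delta$. Relative to the unperturbed model, a report has the densities
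\[
 P_0=1+\lambda\delta S\qquad\mbox{and}\qquad P_1=1+\delta S_\mu+O(\delta^2).
\]
Fourth moments are bounded, and $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$. The Hellinger affinity is therefore
\[
 \av{\sqrt{P_0P_1}}=1-\frac{\delta^2}8\|S_\mu-\lambda S\|^2+O(\delta^3).
\]
For $n$ reports it is at least $\exp(-\eta^2(I-\gamma)/8)-o(1)$.

Under both hypotheses $nB^2\to1/I$ in probability, since $b$ does not change the distribution of $c_1$. Let $\mu^*$ be an estimator for which $(\mu^*-\mu)/B$ tends uniformly to $\mathcal N(0,V)$. Then $\sqrt n\,\mu^*$ has the limits $\mathcal N(0,V/I)$ and $\mathcal N(\eta,V/I)$, whose affinity is $\exp(-\eta^2I/(8V))$. The affinity cannot decrease on passing to a statistic, and it is upper semicontinuous under weak convergence. It follows that $I/V\le I-\gamma$. With $V_0=I/(I-\gamma)$ this proves:

\begin{theorem}\label{th:barrier}
There is a constant $V_0>1$, depending only on $\Lambda$, with the following property. Let $n\to\infty$ and $\eps\to0$ with $n\eps^{14}\not\to0$. If $(\mu^*-\mu)/B$ tends uniformly to $\mathcal N(0,V)$ for some estimator $\mu^*$, then $V\ge V_0$. This remains true if \eq{class} is imposed for all $j\ge2$.

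Consequently, for $n\to\infty$ and $\eps\to0$, an estimator for which $(\mu^*-\mu)/B$ tends uniformly to $\mathcal N(0,1)$ exists if and only if $n\eps^{14}\to0$.
\end{theorem}

\subsection{A Numerical Example}

If only the four equations with $m\le3$ are imposed, one obtains the shorter rule
\begin{equation}\label{eq:short}
 f_1=3+\tfrac23H_2,\qquad f_2=\tfrac{26}9H_1,\qquad f_3=\tfrac{20}9,\qquad f_4=f_5=0,
\end{equation}
for which $\av\psi=O(\eps^5)$. The size of the successive corrections can be seen for log-normal errors, $g(z)=(e^{\eps z}-1)/\eps$. Here $a/s=\tanh(\eps/2)$ and $x/s=(1-e^{-\eps z})/\sinh\eps$, so that all expectation values are elementary. The table gives the leading term of $\av\psi$ and its value for $\eps=0.2$, where $\sigma_+/\sigma_-=1.22$.
\begin{center}
\begin{tabular}{lcc}
 correction & leading term & value for $\eps=0.2$\\ \hline
 none & $-1.5\,\eps$ & $-0.3$\\
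 $f_1=3$ only & $-\eps^3$ & $-0.008$\\
 \eq{short} & $1.50\,\eps^5$ & $0.0005$
\end{tabular}
\end{center}
Without correction, the shift is as large as the statistical error already for about eleven measurements.

As an example of the median, take the results $1.9^{+0.7}_{-0.5}$, $2.4^{+0.6}_{-0.8}$ and $3.1^{+0.5}_{-0.4}$ from \cite{barlow}. They give $\tilde\mu=2.6$. The rule $|T(t)|\le m_2$ gives the interval $(1.9,\,3.0)$, and for $n=3$ this rule has the confidence level $77.8\%$ whatever the links are.

\section{Many Measurements with Fixed Asymmetry}\label{sec:many}

Now $\eps>0$ is fixed and may be arbitrarily small, and $J$ is finite. Let $Q$ be a probability distribution on finitely many slopes in $(1,\Lambda)$. The optimal precision will be determined near the most favourable situation, in which the links are linear with slopes distributed as $Q$.

\subsection{Exactly Unbiased Functions of a Report}

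Choose a finite grid $\tau_1<\tau_2<\dots$ which contains the support of $Q$ and has the same end points. Let $\beta$ be smooth, supported in $(-1/4,1/4)$ and equal to $1$ on $[-1/8,1/8]$. Define
\begin{equation}\label{eq:family}
\begin{aligned}
 g_{k0}(z)&=\tau_kz,\\
 g_{k1}(z)&=\tau_kz+\tau_k\theta\sum_{j\ne0}\beta(z-j),\\
 g_{k2}(z)&=\tau_kz+(\tau_{k+1}-\tau_k)\,z\sum_{j=-3}^{2}\beta(z-j-\tfrac12),
\end{aligned}
\end{equation}
omitting $g_{k2}$ at the last grid point. If $0<\theta<1/8$ and the grid spacing are small enough, these finitely many links lie in $\mathcal G(\eps/2)$. They vanish at zero, and their first derivatives are bounded above and away from zero.

Let $h$ be a trigonometric polynomial of period one with rational coefficients and $h(0)=0$. For small rational $t$ let $\vartheta$ be the inverse of $y\mapsto y+th(y)$. For each $h$ the range of $t$ is taken so small that, for all $g$ in \eq{family}, the link $g\circ\vartheta$ lies in $\mathcal G(\eps)$ and has its slope in a fixed compact part of $(1,\Lambda)$. The countable set of all these links is called $\mathcal S$.

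Suppose that a function $f(R)$ has finite variance and mean zero for every link in $\mathcal S$. Take $g$ from \eq{family} and put $F(y)=f(g(y-1),g(y),g(y+1))$. Since $\vartheta(z\pm1)=\vartheta(z)\pm1$, the report of $g\circ\vartheta$ at $z$ is the report of $g$ at $\vartheta(z)$. Therefore
\begin{equation}\label{eq:zero}
 \int F(y)\,\frac{d}{dy}\Phi\big(y+th(y)\big)\,dy=0
\end{equation}
for all small rational $t$. Because $F\in L^2(\varphi)$, the left side is an entire function of $t$. All its derivatives at $t=0$ vanish, which gives
\begin{equation}\label{eq:powers}
 \int F\,\big(h^r\varphi^{(r-1)}\big)'\,dy=0,\qquad r=1,2,\dots
\end{equation}
By approximation in $C^1$, this holds for every smooth $h$ of period one with $h(0)=0$.

Let $h_1$ be such a function which vanishes near the integers, and let $h_0$ be another one which equals $1$ on the support of $h_1$. Insert $h=h_0+th_1$ in \eq{powers} and take the term linear in $t$. Since the derivatives of $\varphi$ span all polynomial multiples of $\varphi$,
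\[
 \int F\,(h_1p\,\varphi)'\,dy=0
\]
for every polynomial $p$. Dominated convergence extends this to $p=e^{i\omega y}$, and integration over $\omega$ extends it to all smooth $p$ of compact support. Every test function supported in an interval $(m,m+1)$, $m\in\mathbb Z$, has the form $h_1p\varphi$. Thus $F$ equals a constant $C(g,m)$ almost everywhere on each such interval.

Two of these constants agree whenever the corresponding links produce the same reports over an interval. The links in \eq{family} were chosen to provide three such overlaps:
\begin{enumerate}
\item $g_{k1}=g_{k0}$ near all half-integers, and $g_{k2}=g_{k0}$ near all integers. Hence $C(g_{k1},m)=C(g_{k2},m)=C(g_{k0},m)$ for all $m$.
\item For an integer $j$ with $|j|\ge2$ and $j-\theta<y<j$, the report of $g_{k1}$ at $y$ is that of $g_{k0}$ at $y+\theta$. Hence $C(g_{k0},j-1)=C(g_{k0},j)$.
\item $g_{k2}=g_{k+1,0}$ near the half-integers from $-5/2$ to $5/2$. Hence $C(g_{k0},m)=C(g_{k+1,0},m)$ for $-2\le m\le1$.
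\end{enumerate}
Only four constants remain, belonging to $m\le-2$, $m=-1$, $m=0$ and $m\ge1$. The reports of $g\circ\vartheta$ and of $g$ have the same null sets, so the conclusion extends to all of $\mathcal S$.

\begin{lemma}\label{lem:cells}
If $f(R)$ has finite variance and mean zero for every link in $\mathcal S$, then there is a single function of the cell containing the true value $0$ which equals $f(R)$ almost surely for every link in $\mathcal S$.
\end{lemma}

In particular, no function of finite variance which reduces to $x/s^2$ for symmetric errors has mean zero for all admissible links with $\mu=0$.

\subsection{The Best Possible Precision}

Fix $0<\eta<1$. Let $\pi$ give positive probability to every link in $\mathcal S$, and probability at least $(1-\eta/2)Q(\tau)$ to each linear link $\tau z$. For a bounded function $b(g)$ of mean zero, consider the one-parameter model in which the links are drawn from $(1+tb)\pi$ and the true value is moved to $t$. By \eq{shift}, the distribution of the report is differentiable in quadratic mean at $t=0$, with Fisher information
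\begin{equation}\label{eq:Ib}
 I_b=\big\|\av{z/\sigma+b\,|R}\big\|^2 .
\end{equation}

The infimum over $b$ is found by the usual projection argument \cite[ch.~25]{vdv}. It is the squared norm of the projection of $z/\sigma$ onto those centred functions $f(R)\in L^2$ which are orthogonal to all $b$. Such an $f$ has finite variance and mean zero for each link in $\mathcal S$, so by Lemma~\ref{lem:cells} it is a function of the cell. Conversely, every centred function of the cell is orthogonal to all $b$, because $z$ is independent of the link. The projection is thus $\av{1/\sigma}\xi(z)$, and
\begin{equation}\label{eq:inf}
 \inf_bI_b=\kappa\av{1/\sigma}^2 .
\end{equation}

The local asymptotic minimax theorem \cite[Theorem~8.11]{vdv} applies to any model which is differentiable in quadratic mean with information $I_b>0$. It states that every estimator $\mu^*$ of $t$ satisfies, for all $y>0$,
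\[
 \lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|t|\le A/\sqrt n}
 P_t\big(\sqrt n\,|\mu^*-t|>y\big)\ge2\Phi\big(-y\sqrt{I_b}\big).
\]
For fixed $A$ and uniformly in such $t$, the law of large numbers gives $nB_*^2\to1/(\kappa\av{1/\sigma}^2)$ in probability. It also shows that, with probability tending to one, at least $(1-\eta)Q(\tau)n$ links are linear with slope $\tau$, for each $\tau$. Given $q>0$, take any $y>q/(\sqrt\kappa\av{1/\sigma})$ and condition on the links. Letting $y$ decrease to this value and $I_b$ decrease to \eq{inf} yields the last result.

\begin{theorem}\label{th:minimax}
Fix $0<\eps\le1$, a finite $J\ge8$, a distribution $Q$ on finitely many slopes in $(1,\Lambda)$, and $0<\eta<1$. Let $\mathcal A_n$ be the set of admissible configurations in which, for each $\tau$, at least $(1-\eta)Q(\tau)n$ links are exactly linear with slope $\tau$. Then for every estimator $\mu^*$ and every $q>0$
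\[
 \liminf_{n\to\infty}\;\sup_{\mathcal A_n}\;P\big(|\mu^*-\mu|>qB_*\big)\;\ge\;2\Phi(-q).
\]
By Theorem~\ref{th:median} the median $\tilde\mu$ attains this bound for all $q$, $Q$ and $\eta$.
\end{theorem}

\section{Summary and Conclusions}

Independent results with asymmetric errors, which derive from Gaussian measurements through unknown smooth increasing functions, can be averaged without choosing a shape for the likelihood. For true errors within a fixed ratio, two regimes have been settled.

When the non-linearity $\eps$ tends to zero and $n\eps^{14}\to0$, the corrected average \eq{muhat} asymptotically reaches the precision of the full likelihoods, and the conventional error estimate $N^{-1/2}$ is valid. For small asymmetries this range is very wide. The exponent cannot be improved, even with bounds on all derivatives.

When $\eps$ is fixed, the smoothness is finite and $n\to\infty$, the minimax precision is that of the median of the quoted numbers. Its variance exceeds the full-likelihood value by the factor
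\[
 \frac{B_*^2}{B^2}=\frac1\kappa\;\frac{n\sum_i\sigma_i^{-2}}{\big(\sum_i\sigma_i^{-1}\big)^2}.
\]
The first factor, $1/\kappa\approx1.133$, is the cost of quoting three numbers. The second is the cost of not being able to use the quoted errors as weights. In the worst case both are incurred even if only an arbitrarily small fixed fraction of the experiments is non-linear.

The lower bounds concern averages formed from the reports alone. They do not apply if the true precision of each experiment is known from another source. The exact loss between the two regimes has not been determined, and correlations and systematic errors have not been treated.

\appendix
\section*{Appendix: Auxiliary Polynomials and Expectation Values}

For $h=z^j$ the leading terms are $\Delta h=\binom j2z^{j-2}+\dots$ and $h-zDh=(1-j)z^j+\dots$, and the omitted terms have the same parity. The polynomial $H_m$ is orthogonal to all lower degrees, and $\av{z^{m-1}H_m'}=m!$. For $f_1=\lambda H_6$ and $f_2=\lambda'H_5$, only these leading terms therefore survive in the second expression of \eq{two}. It contributes nothing to $c_2c_3$ and $c_2^3$. The coefficients in \eq{pair1} and \eq{pair2} arise as follows:
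\begin{center}
\begin{tabular}{lll}
 monomial & second expression & first expression\\ \hline
 $c_2c_5$ & $1\cdot(-4)+10\cdot(-1)=-14$ & $2\cdot1\cdot10=20$\\
 $c_3c_4$ & $3\cdot(-3)+6\cdot(-2)=-21$ & $2\cdot3\cdot6=36$\\
 $c_2^2c_4$ & $1\cdot(-3)+2\cdot6\cdot(-1)=-15$ & $3\cdot6=18$\\
 $c_2c_3^2$ & $9\cdot(-1)+2\cdot3\cdot(-2)=-21$ & $3\cdot9=27$
\end{tabular}
\end{center}

The differences of the polynomials in \eq{polys} are
\begin{center}
\begin{tabular}{lll}
 $u$ & $Du$ & $\Delta u$\\ \hline
 $z$ & $1$ & $0$\\
 $u_0$ & $2z$ & $1$\\
 $u_1$ & $z^2$ & $z$\\
 $u_2$ & $(2z^3+z)/3$ & $z^2$\\
 $u_3$ & $(z^4+z^2)/2$ & $z^3$\\
 $u_4$ & $-(z^5+2z^3)/3$ & $-(5z^4+z^2)/6$\\
 $u_5$ & $(6z^7-27z^5-61z^3+34z)/90$ & $(7z^6-40z^4+13z^2+2)/30$
\end{tabular}
\end{center}
On a function $f(x,s,a)$, at fixed $z$, the derivative $\partial[u]$ acts as $u\,\partial_x+Du\,\partial_s+\Delta u\,\partial_a$, with errors $O(\eps^2)$ in the coefficients. Up to such errors, the coefficients of $f_{aa}$, $f_{sa}$, $f_{ss}$, $f_{xa}$ and $f_{xs}$ in $\mathcal DF$ are
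\begin{align*}
 K_{aa}&=z^3-z\cdot z^2=0,\\
 K_{sa}&=z^3Du_0+Du_3-z^2Du_1-zDu_2+\Delta u_4=0,\\
 K_{ss}&=Du_0\,Du_3-Du_1\,Du_2+Du_4=0,\\
 K=K_{xa}&=z^3u_0+u_3-z^2u_1-zu_2+z\Delta u_4=\frac{-7z^5+5z^3+2z}{30},\\
 K_{xs}&=u_0Du_3+u_3Du_0-u_1Du_2-u_2Du_1+zDu_4+u_4\\
 &=\frac{-7z^6-10z^4+17z^2}{90}.
\end{align*}
The coefficient of $f_{xx}$ is a polynomial whose form is not needed. The coefficient of $f_a$ is $\Delta u_5/c_1$, and the table shows that $\Delta u_5=K'-zK$, as used in \eq{total}.

For $f=x/s^2$ at $(x,s)=(c_1z,c_1)$ one has $f_x=c_1^{-2}$, $f_s=-2zc_1^{-2}$, $f_{xx}=0$ and $f_{xs}=-2c_1^{-3}$. The Gaussian moments give $\av{K_{xs}}=-59/45$, $\av{u_5}=-3/20$ and $\av{zDu_5}=38/45$. Averaging over $z$ at fixed $c$ therefore yields
\begin{equation}\label{eq:4760}
 \av{\mathcal D\,\frac{x}{s^2}}
 =\frac1{c_1^3}\Big(\frac{118}{45}-\frac3{20}-\frac{76}{45}\Big)+O(\eps)
 =\frac{47}{60\,c_1^3}+O(\eps).
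\end{equation}

\end{document}
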